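\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\decay}{\mathcal{D}}
\newcommand{\mle}{\hat\theta_n}
\newcommand{\map}{\bar\theta_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\pr}{pr}

\title{What does it take to certify a Laplace approximation?\\
Elementary proofs of finite-sample error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
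\maketitle

\begin{abstract}
The Laplace approximation replaces a Bayesian posterior by a Gaussian centered at its mode. Kasprzak, Giordano and Broderick proved a computable bound on its total variation error whose leading term has the optimal order $d/\sqrt n$ in the dimension $d$ and sample size $n$. Their proof, and its later streamlining by Katsevich, rest on a log-Sobolev inequality for the truncated posterior, imported from Bakry--\'Emery theory on convex domains. We give a short proof from first principles. After freezing the Taylor remainder outside a ball, we need one rotation of a pair of Gaussian vectors and one integration by parts. Every term of the bound becomes smaller, and the posterior need not be log-concave on the ball. A separate elementary argument recovers the companion bounds on the 1-Wasserstein distance and on covariances, and improves the latter by a factor of order $\sqrt d$.
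\end{abstract}

\section{Introduction}

\subsection{Motivation}
Posterior integrals are usually expensive, and the Laplace approximation is one of the cheapest substitutes. Its user would like to know how large the error is for the data at hand. \citet{kgb}, henceforth KGB, answered this question with explicit bounds. These assume only local smoothness and a gap between the maximum of the likelihood and its values far away. Their main theorem controls the total variation distance at order $d/\sqrt n$, which cannot be improved in general \citep{kat-skew}.

The hypotheses and the conclusion of that theorem involve nothing beyond calculus. The step responsible for the order $d/\sqrt n$, however, is an appeal to a substantial result: a strongly log-concave measure on a convex set with boundary satisfies a log-Sobolev inequality. We show that this result is not needed.

\subsection{Our contribution}
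We prove the total variation theorem of KGB by an argument that
\begin{itemize}
\item is self-contained, down to the Gaussian tail estimate;
\item uses no entropy, Pinsker inequality, log-Sobolev inequality, semigroup or Stein equation;
\item uses no log-concavity of the posterior, local or global;
\item allows a weaker hypothesis and gives a smaller constant in each term.
\end{itemize}
The proof consists of the four short steps of Appendix~\ref{app:tv} and the routine estimates of Appendix~\ref{app:intro}.

We also reprove the other two main results of KGB, on the 1-Wasserstein distance and on covariances. There, a single Metropolis step takes the place of the log-Sobolev and Talagrand inequalities. Finally, we recover their total variation bound for the approximation centered at the maximum likelihood estimator (MLE).

\subsection{Related work}
\begin{table}[t]
\centering
\caption{Proofs of total variation bounds for the Laplace approximation. K stands for \citet{kat-bvm}, and FGRS for the cited version of \citet{fgrs}.}
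\label{tab:related}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & Present work & KGB & K & FGRS\\
\midrule
Leading order $d/\sqrt n$ & \checkmark & \checkmark & \checkmark & --\\
No posterior moments left in the bound & \checkmark & \checkmark & \checkmark & --\\
Log-Sobolev inequality not needed & \checkmark & -- & -- & \checkmark\\
Log-concavity on the ball not needed & \checkmark & -- & -- & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:related} compares the closest arguments. The simplest earlier proof of the order $d/\sqrt n$ that we know is that of \citet{kat-bvm}. It is affine invariant and treats the tails differently from KGB, but keeps the local log-Sobolev inequality as its key step. Its Lemma 2.11 already removes a factor of two from the tail terms. \citet{ks} unify the two bounds by allowing a choice of norm, again under local strong log-concavity. The log-Sobolev approach also underlies the recent work of \citet{pk} on skewed approximations. \citet{kat-skew} instead expands the error to leading order. This gives finer information, including a covariance error of order $d^2/n$, at the cost of a fourth derivative and a more delicate analysis.

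Closest in spirit to our proof is the work of \citet{fgrs} on exponential families. Using Stein's method, they bound the total variation distance by a posterior expectation of a Taylor remainder. In dimension one they have the constant $\sqrt{\pi/8}$ that also appears below. Their posterior moments are estimated model by model.

Our ingredients are classical. The rotation is the Maurey--Pisier proof of the Gaussian $L^1$ Poincar\'e inequality \citep{pisier,bv}. The integration by parts is Stein's identity. Altering a posterior away from its mode is a known device; \citet{nw} use it to obtain a log-concave surrogate. Our estimates for posterior tails follow KGB, as the form of their constants requires, and we include the proofs. What we add is the combination described in Section~\ref{sec:techniques}.

For the Wasserstein bounds, Lemma~\ref{lem:metropolis} is an infinitesimal form of the displacement convexity of entropy \citep{mccann}. Inequalities of this kind are usually derived from Brenier's theorem; see \citet{ov} and \citet{bgg}. Our proof may be viewed as a one-step analogue of the synchronous coupling of diffusions, which underlies the Wasserstein bounds of \citet{huggins}.

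\subsection{Structure of the paper}
Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:main} states the main bounds. Section~\ref{sec:discussion} compares them with those of KGB. Section~\ref{sec:techniques} explains the ideas, Section~\ref{sec:mle} treats the MLE-centric approximation, and Section~\ref{sec:conclusions} concludes. The appendices contain the proofs.

\section{Setup, assumptions and notation}\label{sec:setup}

\subsection{Setup}
Fix $n\in\mathbb N$. Let $p$ be a prior probability density on $\R^d$ and $L_n$ a generalized log-likelihood. The posterior density is
\[
\Pi_n(\theta)=e^{L_n(\theta)}p(\theta)/z_n,\qquad 0<z_n<\infty,
\]
and we put $\overline L_n=\log\Pi_n$. The MLE $\mle$ maximizes $L_n$, and the maximum a posteriori estimator (MAP) $\map$ maximizes $\overline L_n$. Primes denote derivatives. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or trilinear form. Set
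\[
J=-\overline L_n''(\map)/n,\qquad \hat J=-L_n''(\mle)/n .
\]
Our aim is to compare
\[
P=\text{the law of }\sqrt n(\theta-\map)\text{ for }\theta\sim\Pi_n
\qquad\text{and}\qquad G=\mathcal N(0,J^{-1}).
\]
We use three distances, each of the form $\sup_h|\E_Ph-\E_Gh|$. For the total variation distance $\TV$, the function $h$ ranges over indicators of Borel sets. For the 1-Wasserstein distance $W_1$, it ranges over 1-Lipschitz functions. For the distance $\Delta$, which together with $W_1$ controls covariances, it ranges over $h(x)=\ip vx^2$ with $\|v\|\le1$.

\subsection{Assumptions}
The following are Assumptions 1--6 of KGB. All constants in them are positive, and $\hat J^+=\hat J+(\delta M_2/3)I$.

\begin{assumption}\label{a1}
The MLE is unique. On $\{\|\theta-\mle\|\le\delta\}$, the function $L_n$ is three times differentiable and $\|L_n'''\|\le nM_2$.
\end{assumption}
\begin{assumption}\label{a2}
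On the same ball, $p\ge1/\hat M_1$.
\end{assumption}
\begin{assumption}\label{a3}
The MAP is unique. On $\{\|\theta-\map\|\le\bar\delta\}$, the function $\overline L_n$ is three times differentiable and $\|\overline L_n'''\|\le n\overline M_2$.
\end{assumption}
\begin{assumption}\label{a4}
$\bar\delta>\|\mle-\map\|$, \ $n\bar\delta^2>\Tr J^{-1}$ \ and \ $n\delta^2>\Tr(\hat J^+)^{-1}$.
\end{assumption}
\begin{assumption}\label{a5}
$\bar\delta\,\overline M_2<\lambda_{\min}(J)$.
\end{assumption}
\begin{assumption}\label{a6}
$L_n(\theta)-L_n(\mle)\le-n\bar\kappa$ on $\Omega=\{\theta:\|\theta-\mle\|>\bar\delta-\|\mle-\map\|\}$.
\end{assumption}

\subsection{Additional notation}
We abbreviate
\[
\lambda=\lambda_{\min}(J),\quad T=\Tr J^{-1},\quad \varepsilon=\overline M_2/\sqrt n,\quad R=\bar\delta\sqrt n,\quad \alpha=\lambda-\varepsilon R,
\]
and let $\ball=\{x:\|x\|\le R\}$. Thus Assumption~\ref{a5} reads $\varepsilon R<\lambda$. For a positive definite matrix $S$ and $t\ge\sqrt{\Tr S^{-1}}$, and for $\kappa>0$, define
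\[
\decay(S,t)=\exp\Big[-\tfrac12\lambda_{\min}(S)\big(t-\sqrt{\Tr S^{-1}}\big)^2\Big],\qquad
\tau(\kappa)=\frac{\hat M_1(\det\hat J^+)^{1/2}\,n^{d/2}e^{-n\kappa}}{(2\pi)^{d/2}\big(1-\decay(\hat J^+,\delta\sqrt n)\big)} .
\]
The two tail terms in our bounds are $D=\decay(J,R)$ and $\tau=\tau(\bar\kappa)$.

\section{Main results}\label{sec:main}

\subsection{Control over the total variation distance}

\begin{theorem}\label{thm:tv}
Suppose that Assumptions \ref{a1}--\ref{a4} and \ref{a6} hold and that $\varepsilon R<2\lambda$. Then
\[
\TV(P,G)\le\sqrt{\frac{\pi\lambda}{8}}\;\frac{\varepsilon T}{2\lambda-\varepsilon R}+D+\tau .
\]
\end{theorem}

This contains the main theorem of KGB, which in our notation is the following.

\begin{corollary}[KGB, Section 3.1]\label{cor:kgb}
Under Assumptions \ref{a1}--\ref{a6},
\[
\TV(P,G)\le\frac{\sqrt3\,\varepsilon T}{4\sqrt{\alpha(1-D)}}+2D+2\tau .
\]
\end{corollary}
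\begin{proof}
We have $2\lambda-\varepsilon R=\lambda+\alpha\ge2\sqrt{\lambda\alpha}$. So the first term in Theorem~\ref{thm:tv} is at most $\sqrt{\pi/2}\,\varepsilon T/(4\sqrt\alpha)$, and $\pi/2<3$.
\end{proof}

\subsection{Control over the 1-Wasserstein distance}
Let $J^\pm=J\pm(\varepsilon R/3)I$. For $k=1,2$, set
\[
w=\frac{\sqrt3\,\varepsilon T}{2\alpha},\qquad
K_k=\Big(\frac{\det J^+}{\det J^-}\Big)^{1/2}\frac{\big(\Tr(J^-)^{-1}\big)^{k/2}}{1-\decay(J^+,R)},\qquad
m_k=\int_\Omega\|\theta-\map\|^kp(\theta)\,d\theta .
\]

\begin{theorem}\label{thm:w1}
Under Assumptions \ref{a1}--\ref{a6},
\[
W_1(P,G)\le w+(K_1+\sqrt n\,m_1)\tau+\Big(R+\sqrt{\pi/(2\lambda)}+\sqrt T\Big)D .
\]
\end{theorem}

\subsection{Control over the difference of covariances}

\begin{theorem}\label{thm:cov}
Under Assumptions \ref{a1}--\ref{a6},
\[
\Delta(P,G)\le\frac{2w}{\sqrt\lambda}+w^2+(K_2+n\,m_2)\tau+\Big(R^2+\frac3\lambda\Big)D .
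\]
\end{theorem}

\section{Discussion of the bounds}\label{sec:discussion}

\subsection{Comparison with the original constants}
The three terms of Corollary~\ref{cor:kgb} are the terms $A_1n^{-1/2}$, $2\bar{\decay}(n,\bar\delta)$ and $A_2n^{d/2}e^{-n\bar\kappa}$ of KGB. Theorem~\ref{thm:tv} multiplies the first by at most $\sqrt{\pi/6}<0.73$ and halves the other two.

For the other two results, their constants satisfy $(B_2,B_4,C_2,C_4)=(K_1,m_1,K_2,m_2)$ and $B_3=C_3=\tau n^{-d/2}e^{n\bar\kappa}$. The bounds in their Sections 3.2 and 3.3 therefore read
\begin{align*}
W_1(P,G)&\le\frac{w}{\sqrt{1-D}}+(K_1+\sqrt n\,m_1)\tau+\Big(R+\sqrt{2\pi/\lambda}+K_1\Big)D,\\
\Delta(P,G)&\le\frac{2w\sqrt T+w^2}{1-D}+(K_2+n\,m_2)\tau+\Big(R^2+\frac{\sqrt{2\pi}}{\lambda}+K_2\Big)D .
\end{align*}
These follow term by term from Theorems \ref{thm:w1} and \ref{thm:cov}, because $K_k\ge T^{k/2}$, $T\ge1/\lambda$ and $\sqrt{2\pi}>2$.

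We do not claim the best known constant in every regime. In \citet[Theorem 2.5]{ks}, the factor $\sqrt3\,T$ of Corollary~\ref{cor:kgb} is replaced by $T+1/\lambda$, which is smaller than our $\sqrt{\pi/2}\,T$ when $\lambda T$ is large.

\subsection{Dependence on the sample size and the dimension}
Suppose that $\overline M_2$ is bounded above and $\alpha$ is bounded away from zero. Since $T\le d/\lambda$, the first term in each of our three theorems is $O(d/\sqrt n)$. For $\Delta$, the corresponding term of KGB is $O(d^{3/2}/\sqrt n)$.

\subsection{Log-concavity}
The role of Assumption~\ref{a5} is to make $P$ strongly log-concave on $\ball$. The condition $\varepsilon R<2\lambda$ of Theorem~\ref{thm:tv} does not force this. For $d=1$ and $\lambda<\varepsilon R<2\lambda$, it permits a density proportional to $\exp(-\lambda x^2/2+\varepsilon x^3/6)$ on $\ball$, which is strictly log-convex near $x=R$.

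\section{Our proof techniques}\label{sec:techniques}

\subsection{The total variation distance}
On $\ball$, the measure $P$ is a multiple of $e^{-r}G$, where the Taylor remainder $r$ satisfies $\|r'(x)\|\le\varepsilon\|x\|^2/2$. One wants to bound a distance between the two measures by an average of $\|r'\|$. KGB arrange for this average to be Gaussian, so that it can be computed. The price is a functional inequality for the posterior on a domain with boundary. Two observations remove that price.

First, the average may be taken on the posterior side, so that the inequality needed is one for the Gaussian. Its $L^1$ version has a three-line proof and asks only for a second moment. This moment need not be computed, since an integration by parts bounds it by $T/(1-\varepsilon R/(2\lambda))$.

Second, the boundary can be avoided. We keep the Gaussian whole and extend $r$ to $\R^d$ by making it constant along rays outside $\ball$. This preserves the gradient bound and defines an auxiliary probability measure $Q$. Its tails need no estimate: to return from $Q$ to $P$, we use only that $Q(\ball)\le1$.

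\subsection{Means and covariances}
For unbounded test functions we work on $\ball$. We take an optimal coupling of the two truncated measures and move both coordinates by one Metropolis step with shared randomness. The result is another coupling, so its cost cannot be lower. Letting the step size tend to zero gives the bound $w$ on the 2-Wasserstein distance. The gain in Theorem~\ref{thm:cov} comes from using the Gaussian variance in the one direction $v$, where KGB use the trace.

\section{Further results: the MLE-centric approach}\label{sec:mle}
Let $\hat P$ be the law of $\sqrt n(\theta-\mle)$ for $\theta\sim\Pi_n$, and let $\hat G=\mathcal N(0,\hat J^{-1})$.

\begin{theorem}\label{thm:mle}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, that $\hat\alpha:=\lambda_{\min}(\hat J)-\delta M_2>0$, and that $n\delta^2>\Tr\hat J^{-1}$. Suppose also that $\|p'/p\|\le M_1$ and $p\le\widetilde M_1$ on $\{\|\theta-\mle\|\le\delta\}$, and that $L_n-L_n(\mle)\le-n\kappa$ outside this ball. Then, with $H=\widetilde M_1\hat M_1\ge1$,
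\[
\TV(\hat P,\hat G)\le\frac1{2\sqrt{n\hat\alpha}}\Big(\frac{\sqrt{3H}}2M_2\Tr\hat J^{-1}+M_1\Big)+\decay(\hat J,\delta\sqrt n)+\tau(\kappa).
\]
\end{theorem}

The theorem in Section 6.1 of KGB has the same hypotheses. Its bound is obtained by multiplying our four summands by $(1-\decay(\hat J,\delta\sqrt n))^{-1/2}$, $\sqrt H$, $2$ and $2$, respectively.

\section{Conclusions and future work}\label{sec:conclusions}
The order $d/\sqrt n$ in total variation follows from a gradient bound on the Taylor remainder and the rotation invariance of a Gaussian pair. Convexity of the negative log-posterior plays no part. It would be interesting to know whether the same approach shortens the analysis of skew-corrected approximations.

\appendix

\section{Introductory arguments}\label{app:intro}

\subsection{The Taylor remainder}
For $x\in\ball$, let
\[
r(x)=\overline L_n(\map)-\overline L_n(\map+x/\sqrt n)-\tfrac12\ip x{Jx}.
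\]
On $\ball$, the measure $P$ is a constant multiple of $e^{-r}G$. The functions $r$, $r'$ and $r''$ vanish at $0$, and $\|r'''\|\le\varepsilon$ by Assumption~\ref{a3}. Hence
\begin{equation}\label{eq:taylor}
\|r''(x)\|\le\varepsilon\|x\|,\qquad\|r'(x)\|\le\tfrac\varepsilon2\|x\|^2,\qquad|r(x)|\le\tfrac\varepsilon6\|x\|^3\qquad(x\in\ball).
\end{equation}

\subsection{The tails}
The first lemma is a standard Chernoff bound; compare \citet{hkz}. The second is the tail estimate of KGB.

\begin{lemma}\label{lem:gauss}
If $Z\sim\mathcal N(0,S^{-1})$ and $t\ge\sigma:=\sqrt{\Tr S^{-1}}$, then $\mathbb P(\|Z\|>t)\le\decay(S,t)$.
\end{lemma}
\begin{proof}
Let $s_1\le\dots\le s_d$ be the eigenvalues of $S$ and put $u=s_1(1-\sigma/t)$, so that $1-u/s_i\ge\sigma/t$. Since $(1-y)^{-1}\le e^{y/(1-y)}$ for $0\le y<1$,
\[
\E e^{u\|Z\|^2/2}=\prod_i(1-u/s_i)^{-1/2}\le e^{ut\sigma/2}.
\]
Markov's inequality gives $\mathbb P(\|Z\|>t)\le e^{-ut(t-\sigma)/2}=\decay(S,t)$.
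\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $n\delta^2>\Tr(\hat J^+)^{-1}$. If $L_n(\theta)-L_n(\mle)\le-n\kappa$, then $\Pi_n(\theta)\le\tau(\kappa)p(\theta)$.
\end{lemma}
\begin{proof}
As $\mle$ is a maximizer, $\hat J^+$ is positive definite. Taylor's theorem gives $L_n(\mle+x/\sqrt n)\ge L_n(\mle)-\ip x{\hat J^+x}/2$ for $\|x\|\le\delta\sqrt n$. By Assumption~\ref{a2} and Lemma~\ref{lem:gauss},
\[
z_n\ge\frac{e^{L_n(\mle)}}{\hat M_1n^{d/2}}\int_{\|x\|\le\delta\sqrt n}e^{-\ip x{\hat J^+x}/2}\,dx\ge\frac{e^{L_n(\mle)-n\kappa}}{\tau(\kappa)}\ge\frac{e^{L_n(\theta)}}{\tau(\kappa)}.\qedhere
\]
\end{proof}

By the triangle inequality, $\{\|\theta-\map\|>\bar\delta\}\subset\Omega$. The two lemmas and Assumption~\ref{a6} thus give
\begin{equation}\label{eq:tails}
G(\ball^c)\le D,\qquad P(\ball^c)\le\tau .
\end{equation}

\section{Proof of Theorem \ref{thm:tv}}\label{app:tv}

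\subsection{Extending the remainder}
Let $\pr(x)$ be the point of $\ball$ nearest to $x$, and put $\rho=r\circ\pr$. This function is bounded, Lipschitz, and differentiable off the sphere $\partial\ball$. Since $\pr$ is 1-Lipschitz, \eqref{eq:taylor} gives
\begin{equation}\label{eq:rho}
\|\rho'(x)\|\le\tfrac\varepsilon2\min(\|x\|,R)^2\qquad(x\notin\partial\ball).
\end{equation}
Let $Q$ be the probability measure with density $f=e^{-\rho}/\E_Ge^{-\rho}$ with respect to $G$.

\subsection{Replacing $P$ by $Q$}
The measures $P$ and $Q$ are proportional on $\ball$. So, for every Borel set $A$,
\[
Q(A\cap\ball)-P(A\cap\ball)=\big(Q(\ball)-P(\ball)\big)\,Q(A\mid\ball)\le P(\ball^c).
\]
Also $G(A)\le G(\ball^c)+Q(A\cap\ball)+\TV(Q,G)$. Subtracting $P(A)$ and taking the supremum over $A$, we get
\begin{equation}\label{eq:glue}
\TV(P,G)\le\TV(Q,G)+G(\ball^c)+P(\ball^c).
\end{equation}

\subsection{Controlling $\TV(Q,G)$ by a rotation}
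Let $X,Y\sim G$ be independent, and put $X_t=X\cos t+Y\sin t$ and $Y_t=-X\sin t+Y\cos t$. For every $t$, the pair $(X_t,Y_t)$ has the same law as $(X,Y)$. In particular, almost surely $X_t\notin\partial\ball$ for almost every $t$. At such $t$, the Lipschitz function $t\mapsto f(X_t)$ has derivative $\ip{f'(X_t)}{Y_t}$. Since $\E f(Y)=1$,
\begin{align*}
2\TV(Q,G)=\E|f(X)-1|&\le\E|f(X)-f(Y)|\\
&\le\int_0^{\pi/2}\E|\ip{f'(X_t)}{Y_t}|\,dt=\frac\pi2\,\E|\ip{f'(X)}Y| .
\end{align*}
For a fixed vector $u$, the variable $\ip uY$ is centered normal with variance at most $\|u\|^2/\lambda$, so $\E|\ip uY|\le\sqrt{2/(\pi\lambda)}\,\|u\|$. Using $f'=-f\rho'$ and \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:rotation}
\TV(Q,G)\le\sqrt{\frac\pi{8\lambda}}\;\E_Q\|\rho'\|\le\sqrt{\frac\pi{8\lambda}}\;\frac\varepsilon2\,\E_Q\|x\|^2 .
\end{equation}

\subsection{Controlling the second moment by integration by parts}
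The Lebesgue density of $Q$ is proportional to $e^{-\ip x{Jx}/2-\rho(x)}$. It is Lipschitz, and both it and its gradient have Gaussian decay. Integration by parts therefore gives, for every polynomial vector field $F$,
\begin{equation}\label{eq:parts}
\E_Q\dive F=\E_Q\ip{F(x)}{Jx+\rho'(x)} .
\end{equation}
By \eqref{eq:rho}, $\|\rho'(x)\|\le\varepsilon R\|x\|/2$. Hence
\begin{equation}\label{eq:drift}
\ip{J^{-1}x}{Jx+\rho'(x)}\ge c\|x\|^2,\qquad c:=1-\frac{\varepsilon R}{2\lambda}>0 .
\end{equation}
Take $F(x)=J^{-1}x$, whose divergence is $T$. This yields $\E_Q\|x\|^2\le T/c$. Inserting it in \eqref{eq:rotation}, and using \eqref{eq:glue} and \eqref{eq:tails}, proves Theorem~\ref{thm:tv}.\qed

\section{Proofs of Theorems \ref{thm:w1} and \ref{thm:cov}}\label{app:w}

\subsection{One Metropolis step}

\begin{lemma}\label{lem:metropolis}
Let $U,V\in C^1(\ball)$. Let $\varphi\propto e^{-V}\mathbf 1_\ball$ and $\psi\propto e^{-U}\mathbf 1_\ball$ be probability densities. If $(X,Y)$ minimizes $\E\|X-Y\|^2$ among couplings of $\varphi$ and $\psi$, then
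\[
\E\ip{X-Y}{V'(X)-U'(Y)}\le0 .
\]
\end{lemma}
\begin{proof}
Take $\xi$ uniform on the unit sphere and $\zeta$ uniform on $(0,1)$, independent of each other and of $(X,Y)$. For $0<t<R$, set
\[
a_t=\min\Big\{1,\frac{\varphi(X+t\xi)}{\varphi(X)}\Big\},\qquad X^*=X+t\xi\,\mathbf 1_{\{\zeta\le a_t\}} .
\]
Define $b_t$ and $Y^*$ from $\psi$ and $Y$ in the same way, with the same $\xi$ and $\zeta$. The density of $X^*$ at $x$ is
\[
\varphi(x)-\E\min\{\varphi(x),\varphi(x+t\xi)\}+\E\min\{\varphi(x-t\xi),\varphi(x)\}=\varphi(x),
\]
because $\xi$ is symmetric. Likewise $Y^*$ has density $\psi$. By optimality,
\begin{equation}\label{eq:optimal}
0\le\frac{\E\|X^*-Y^*\|^2-\E\|X-Y\|^2}{t^2}=\frac2t\,\E\big[\ip{X-Y}\xi(a_t-b_t)\big]+\E|a_t-b_t| .
\end{equation}
Almost surely $X$ and $Y$ are interior points of $\ball$. So $a_t,b_t\to1$ as $t\to0$, and the last term tends to zero. We claim that
\begin{equation}\label{eq:claim}
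\limsup_{t\to0}\frac1t\,\E\big[\ip{X-Y}\xi\,a_t\big]\le-\frac1{2d}\,\E\ip{X-Y}{V'(X)} .
\end{equation}
The same then holds with $(X,V,a_t)$ and $(Y,U,b_t)$ exchanged. Adding the two inequalities and using \eqref{eq:optimal} proves the lemma.

To prove \eqref{eq:claim}, write $a_t=(a_t-\chi_t)+\chi_t$ with $\chi_t=\mathbf 1_\ball(X+t\xi)$. The quotient $(a_t-\chi_t)/t$ is bounded in absolute value by $\sup_\ball\|V'\|$ and tends almost surely to $-\ip{V'(X)}\xi_+$. By symmetry, $\E[\ip u\xi\ip z\xi_+]=\ip uz/(2d)$ for fixed $u$ and $z$. So, by dominated convergence, $a_t-\chi_t$ contributes exactly the right-hand side of \eqref{eq:claim}.

For $\chi_t$, condition on $(X,Y)$. If $\|X\|\le R-t$, then $\chi_t=1$ and $\xi\chi_t$ has mean zero. Otherwise $\{\xi:\chi_t=1\}$ is a spherical cap centered at $-X/\|X\|$. The mean of $\xi\chi_t$ is then $-\beta X/\|X\|$ for some $\beta\in[0,1]$. Since $\|Y\|\le R$, its inner product with $X-Y$ is at most $\beta(R-\|X\|)\le t$. Thus
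\[
\frac1t\,\E\big[\ip{X-Y}\xi\,\chi_t\big]\le\mathbb P(\|X\|>R-t)\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Controlling the inner region}
Take $U(x)=\ip x{Jx}/2$ and $V=U+r$ in Lemma~\ref{lem:metropolis}, so that $X\sim P(\cdot\mid\ball)$ and $Y\sim G(\cdot\mid\ball)$. An optimal coupling exists because $\ball$ is compact. For $\|v\|\le1$ and $k=1,2$,
\begin{equation}\label{eq:moments}
\E\|Y\|^2\le T,\qquad\E\|Y\|^4\le3T^2,\qquad\E\ip vY^2\le1/\lambda,\qquad\E\|X\|^k\le K_k .
\end{equation}
Indeed, conditioning on $\ball$ lowers the moments of the norm, and $\E_G\|x\|^4=T^2+2\Tr J^{-2}\le3T^2$. For the third bound, use an eigenbasis of $J$. Given the other coordinates, each coordinate of $Y$ is a centered normal variable conditioned on a symmetric interval. So the coordinates are centered and uncorrelated, with variances at most $1/\lambda$. For the last bound, \eqref{eq:taylor} gives $\ip x{J^-x}\le2V(x)\le\ip x{J^+x}$ on $\ball$. By Jensen's inequality and Lemma~\ref{lem:gauss},
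\[
\E\|X\|^k\le\frac{\int_{\R^d}\|x\|^ke^{-\ip x{J^-x}/2}\,dx}{\int_\ball e^{-\ip x{J^+x}/2}\,dx}\le K_k .
\]

Put $W=(\E\|X-Y\|^2)^{1/2}$. By \eqref{eq:taylor}, $V''\succeq\alpha I$ on $\ball$. Together with Lemma~\ref{lem:metropolis}, this gives
\[
\alpha W^2\le\E\ip{X-Y}{V'(X)-V'(Y)}\le-\E\ip{X-Y}{r'(Y)}\le W\,\frac\varepsilon2\big(\E\|Y\|^4\big)^{1/2}.
\]
Hence $W\le w$.

\subsection{Conclusion}
Let $k\in\{1,2\}$ and $|h(x)|\le\|x\|^k$. We may assume that $m_k<\infty$. We have
\[
\E_Ph=\E h(X)+\int_{\ball^c}h\,dP-P(\ball^c)\,\E h(X),
\]
and likewise for $G$ and $Y$. Lemma~\ref{lem:tail} gives $\int_{\ball^c}|h|\,dP\le\tau n^{k/2}m_k$. By \eqref{eq:tails} and \eqref{eq:moments},
\begin{equation}\label{eq:split}
|\E_Ph-\E_Gh|\le|\E h(X)-\E h(Y)|+(K_k+n^{k/2}m_k)\tau+\int_{\ball^c}|h|\,dG+D\,\E|h(Y)| .
\end{equation}

For Theorem~\ref{thm:w1}, take $k=1$ and a 1-Lipschitz $h$, normalized so that $h(0)=0$. The first term on the right of \eqref{eq:split} is at most $w$, and the last is at most $D\sqrt T$. Since $\decay(J,R+u)\le De^{-\lambda u^2/2}$ for $u\ge0$, the third is at most
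\[
R\,G(\ball^c)+\int_R^\infty G(\|x\|>t)\,dt\le\Big(R+\sqrt{\pi/(2\lambda)}\Big)D .
\]

For Theorem~\ref{thm:cov}, take $k=2$ and $h(x)=\ip vx^2$ with $\|v\|\le1$. From
\[
h(X)-h(Y)=2\ip vY\ip v{X-Y}+\ip v{X-Y}^2
\]
and \eqref{eq:moments}, the first term is at most $2w/\sqrt\lambda+w^2$. The last is at most $D/\lambda$. A standard normal variable $N$ satisfies $\mathbb P(|N|>s)\le e^{-s^2/2}$ for $s\ge0$, so $G(h>t)\le e^{-\lambda t/2}$. As $e^{-\lambda R^2/2}\le D$, the third term is at most
\[
R^2G(\ball^c)+\int_{R^2}^\infty G(h>t)\,dt\le\Big(R^2+\frac2\lambda\Big)D .
\]
Adding the terms proves both theorems.\qed

\section{Proof of Theorem \ref{thm:mle}}
In this appendix, define $\lambda,T,\varepsilon,R,\ball,r,\rho,Q,c$ as before, but from $(L_n,\mle,\hat J,\delta,M_2)$ in place of $(\overline L_n,\map,J,\bar\delta,\overline M_2)$. Then \eqref{eq:rho}, \eqref{eq:parts} and \eqref{eq:drift} still hold. The field $F(x)=\|x\|^2J^{-1}x$ has divergence $T\|x\|^2+2\ip x{J^{-1}x}\le3T\|x\|^2$. Therefore
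\[
\E_Q\|x\|^4\le\frac{3T}c\,\E_Q\|x\|^2\le\frac{3T^2}{c^2}.
\]

Let $\tilde Q$ be the probability measure proportional to $p(\mle+\pr(x)/\sqrt n)\,Q(dx)$, and put $g=d\tilde Q/d\hat G$. Then $\tilde Q\le HQ$. Moreover $\log g$ is bounded and Lipschitz, with $\|(\log g)'(x)\|\le\varepsilon\|x\|^2/2+M_1/\sqrt n$ almost everywhere.

To match the constant in front of $M_1$, we use here the classical Gaussian Poincar\'e inequality in $L^2$ \citep[Proposition 4.1.1]{bgl}: $\Var_{\hat G}u\le\lambda^{-1}\E_{\hat G}\|u'\|^2$ for every Lipschitz function $u$. Apply Cauchy--Schwarz to $|g-1|=|\sqrt g-1|(\sqrt g+1)$, and then take $u=\sqrt g$. This gives
\[
\TV(\tilde Q,\hat G)\le\big(\Var_{\hat G}\sqrt g\big)^{1/2}\le\frac{\big(\E_{\tilde Q}\|(\log g)'\|^2\big)^{1/2}}{2\sqrt\lambda}\le\frac1{2\sqrt\lambda}\Big(\frac{\sqrt{3H}\,\varepsilon T}{2c}+\frac{M_1}{\sqrt n}\Big).
\]
Note that $\lambda\ge\lambda c^2\ge\lambda-\varepsilon R=\hat\alpha$. Finally, $\hat P$ and $\tilde Q$ are proportional on $\ball$, so \eqref{eq:glue} holds for $(\hat P,\tilde Q,\hat G)$. Lemmas \ref{lem:gauss} and \ref{lem:tail} bound its two tail terms by $\decay(\hat J,\delta\sqrt n)$ and $\tau(\kappa)$.\qed

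\end{document}
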